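# Composing Membership Inference Privacy Without Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging gradients over a random batch hides individual records, and one such step is described by Gaussian membership inference privacy (GMIP). Training, however, returns to the same batch with parameters that depend on it. We determine how much this leaks. Consider any optimizer that publishes $T$ averaged gradients of dimension $d=O(n)$ on the same $n$ records, with $T$ fixed and any amount of Gaussian noise, including none. We assume that the gradients at fixed parameters are jointly subgaussian and that their sums have no sharp density spikes. We give an explicit attack that uses no shadow models and recovers the true likelihood ratio as $n\to\infty$. The resulting trade-off is that of adaptively composed Gaussian shifts, whose total size is the Mahalanobis norm of the record's whole gradient trajectory. Without noise, every step leaks $d/(2n)+o(1)$ nats per record, whatever the loss, optimizer or step size. The proposed rule $\mu=\sqrt T\mu_{\rm step}$ is therefore correct for the average leakage. We show that it is false for the trade-off curve.

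## 1 Introduction

Differential privacy (DP) protects a record against an attacker who knows all other records, so its guarantees must come from added noise. A membership inference (MI) attacker knows only the data distribution. Leemann, Pawelczyk and Kasneci [1] formalized this threat as $f$-membership inference privacy ($f$-MIP). Using a Gaussian approximation, they found that one noiseless gradient step on $n$ records is $\mu$-GMIP with $\mu\approx\sqrt{d/n}$. This suggests that ordinary training already offers some privacy.

Turning that suggestion into a theorem requires composition. The DP composition theorem [2], which [1] invokes, needs each step to be private *conditionally on the earlier outputs*. After even one output the records are no longer independent draws from the population, and the next gradient is chosen using that output. The one-step analysis then no longer applies. The authors of [1] leave the dependence between steps to future work, and suggest that small updates may compose more favorably.

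We solve this problem for any fixed number of passes over the data. The obstacle is that the transcript ties the records together through $Td$ adaptively chosen equations, a number comparable to $n$. We show that any $\beta n$ records nevertheless stay within relative entropy $O(\beta^2n)+o(n)$ of an explicit product measure. This estimate carries over from each step to the next. Our contributions are as follows.

1. **An exact composition theorem.** We identify the optimal MI trade-off under data reuse, for arbitrary optimizers and down to zero noise. The data need not be Gaussian or have independent coordinates.
2. **An optimal attack.** A five-line recursion computes the likelihood ratio asymptotically, without retraining.
3. **A law for the average leakage.** The information about one record is the effective dimension of the gradient trajectory divided by $2n$. Small steps reduce it only in combination with noise.
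4. **Limits of per-step accounting.** Two steps with fixed GMIP parameters can have an arbitrarily bad joint parameter. Without our smoothness assumption, two steps that each leak almost nothing can identify every member.

## 2 Related Work

**Optimal membership inference.** The $\sqrt{d/n}$ law for one released mean goes back to Sankararaman et al. [3]. Azize and Basu [4] obtain the Mahalanobis form of the trade-off for product distributions. Michel et al. [5] derive optimal attacks on sequences of releases, with a fresh batch in each step and Gaussian batch means. These results do not cover adaptive reuse of a batch.

**Composition against distributional attackers.** Noiseless privacy [6] does not compose in general. Breutigam and Reischuk [7] obtain adaptive composition by sending queries to disjoint parts of the data. Information bounds from adaptive data analysis [8, 9] and PAC privacy [10] allow reuse, but rely on added noise and diverge as it vanishes. To our knowledge, no earlier result gives the exact leakage of adaptively reused data without noise.

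**Techniques.** Exact analyses of adaptive high-dimensional iterations typically condition on a Gaussian data matrix [11]. We instead follow the idea of Yau's relative entropy method [12]. Lemma A.1 adapts the Gaussian-metric decoding argument of Lapidoth [13]. Our last step, from adaptive Gaussian shifts to a Gaussian curve, is the argument behind fully adaptive Gaussian DP [14, 15].

## 3 Preliminaries

### 3.1 Gradient Descent on a Reused Batch

Records $x_1,\dots,x_n$ are drawn independently from a distribution $\mathcal D$ on a standard Borel space. Step $t=1,\dots,T$ publishes
$$\tilde m_t=\frac1n\sum_{i=1}^n g_t(x_i)+\mathcal N(0,\tau^2I_d),\qquad \tau\ge0 .$$
The function $g_t$ may depend in any measurable way on the *history*, which consists of an independent seed and $\tilde m_1,\dots,\tilde m_{t-1}$. Typically $g_t=\nabla\mathcal L(\theta_t,\cdot)$, possibly clipped, with $\theta_t$ chosen by an optimizer. Let $\mathcal F_t$ be generated by the seed and the first $t$ releases.

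We write $g_{\le t}=(g_1,\dots,g_t)\in\mathbb R^{td}$ and $\sigma^2=n\tau^2$. Square brackets denote integration against a measure, or against a density with respect to $\mathcal D$. For a density $q$, put
$$\Gamma_t(q)=\operatorname{Cov}_q(g_{\le t})+\sigma^2I .$$
Thus $\Gamma_t(1)$ uses the population covariance. We let $n\to\infty$ with $T$ fixed. The distribution, dimension, noise and optimizer may all depend on $n$.

### 3.2 Membership Inference as a Hypothesis Test

The attacker sees $\mathcal F_T$ and a candidate record. Under $H_0$ the candidate is a fresh draw $x'\sim\mathcal D$, and under $H_1$ it is $x_1$. Let $f(\alpha)$ be the smallest false negative rate at false positive rate $\alpha$. Tests may depend arbitrarily on the candidate, so $f$ is the best function for which the run is $f$-MIP in the sense of [1]. The run is $\mu$-GMIP if $f\ge f_\mu$, where
$$f_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu).$$
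The likelihood ratio of the test is the density $\rho$ of the law of $x_1$ given $\mathcal F_T$.

### 3.3 Assumptions

Both assumptions concern fresh samples and a frozen history. Neither refers to the conditional law of the training data. A vector $X$ is *$\kappa$-subgaussian* if $\mathbb Ee^{\langle v,X\rangle}\le e^{\kappa|v|^2/2}$ for all $v$.

**Assumption 1 (Light tails).** There is a constant $\kappa$ with $d\le\kappa n$ such that, for every $t$ and every history, $\Gamma_t(1)$ is invertible and $\Gamma_t(1)^{-1/2}(g_{\le t}-\mathcal D[g_{\le t}])$ is $\kappa$-subgaussian under $\mathcal D$.

For $m=\lceil\beta n\rceil$, independent $x_i\sim\mathcal D$ and independent standard Gaussians $\zeta_i$, let
$$W^\circ=m^{-1/2}\sum_{i\le m}\Gamma_t(1)^{-1/2}\big(g_{\le t}(x_i)-\mathcal D[g_{\le t}]+\sigma\zeta_i\big).$$

**Assumption 2 (No spikes).** $W^\circ$ has a density $p$. Write $p_s=p*\mathcal N(0,s^2I)$. There is $c>0$ such that for all $\Lambda,\delta>0$, some $s>0$ satisfies
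$$\mathbb P\big(p(W^\circ)>e^{un}p_s(W^\circ)\big)\le e^{-(\Lambda+cu)m}\qquad\text{for all }u\ge\delta .$$
This must hold for each fixed $\beta\in(0,1)$ and all large $n$, uniformly over $t$ and histories.

Assumption 2 says that a slight blur rarely lowers the density by an exponential factor. Section 5 verifies it in concrete settings.

## 4 Composition Under Data Reuse

### 4.1 A Sequential Likelihood Ratio Attack

The GLiR attack of [1] scores each step separately against the population. Our attack differs in two ways. It uses only the part of each gradient that earlier gradients do not predict linearly. It also computes all moments under its current estimate of the members' distribution.

> **Algorithm 1 (Sequential GLiR).** Start with $\hat\rho_0\equiv1$ and $e_0=0$, padding vectors with zeros as needed. For $t=1,\dots,T$:
>
> 1. Let $b=\hat\rho_{t-1}[g_{\le t}]$. Take the Cholesky factorization $\Gamma_t(\hat\rho_{t-1})=LL^\top$, and let $M_t$ be the last $d$ rows of $L^{-1}$.
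> 2. Set $a_t(x)=M_t(g_{\le t}(x)-b)/\sqrt n$.
> 3. Set $V_t=\sqrt n\,M_t(\tilde m_{\le t}-b-e_{t-1})$. Let $\xi_t$ be its projection onto the ball of radius $\sqrt{n+d}$.
> 4. Set $\hat\rho_t(x)=\hat\rho_{t-1}(x)\exp\big(\langle a_t(x),\xi_t\rangle-\tfrac12|a_t(x)|^2\big)/Z_t$, where $Z_t$ normalizes.
> 5. Update the noise estimate: $e_t=e_{t-1}+\sigma^2M_t^\top\xi_t/\sqrt n$.
>
> Declare $x$ a member if $\hat\rho_T(x)$ exceeds a threshold.

**Definition 4.1 (Trajectory susceptibility).** With $g=g_{\le T}$ and $\hat\Sigma=\operatorname{Cov}_{\hat\rho_T}(g)$, set
$$K(x)=(g(x)-\hat\rho_T[g])^\top(\hat\Sigma+n\tau^2I)^{-1}(g(x)-\hat\rho_T[g]).$$

### 4.2 The Composition Theorem

**Theorem 4.1 (Exact composition).** *Under Assumptions 1 and 2, the following hold as $n\to\infty$.*

**(i) Optimal attack.** $\mathbb E\,\mathrm{KL}(\rho\,\|\,\hat\rho_T)\to0$. *In particular, Algorithm 1 attains $f(\alpha)+o(1)$ uniformly in $\alpha$.*

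**(ii) Gaussian shifts.** *There are vectors $G_t$, each standard Gaussian given $(x',\mathcal F_{t-1},G_{<t})$, such that*
$$\mathbb E\Big|\rho(x')-\exp\sum_{t=1}^T\Big(\langle a_t(x'),G_t\rangle-\tfrac12|a_t(x')|^2\Big)\Big|\to0,\qquad \mathbb E\Big|\sum_{t=1}^T|a_t(x_1)|^2-\frac{K(x_1)}n\Big|\to0 .$$

**(iii) Trade-off.** *For all $\mu\ge0$ and $\epsilon>0$, uniformly in $\alpha$,*
$$-\mathbb P\Big(\frac{K(x_1)}n>\mu^2-\epsilon\Big)-o(1)\le f(\alpha)-f_\mu(\alpha)\le\mathbb P\Big(\frac{K(x_1)}n<\mu^2+\epsilon\Big)+o(1).$$

**(iv) Average leakage.**
$$I(x_1;\mathcal F_T)=\frac1{2n}\,\mathbb E\operatorname{tr}\big[\hat\Sigma(\hat\Sigma+n\tau^2I)^{-1}\big]+o(1)\le\frac{Td}{2n}+o(1).$$
*For $\tau=0$, the information equals $Td/(2n)+o(1)$.*

The proof is in Appendix B. By (iii), the run is asymptotically $\mu$-GMIP whenever $K(x_1)/n\le\mu^2$ with probability tending to one. If $K(x_1)/n\to\mu^2$ in probability, then $f\to f_\mu$.

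**Remark 4.1 (The $\sqrt T$ rule).** The information $I(x_1;\mathcal F_T)$ is the KL divergence between the two hypotheses, which equals $\mu^2/2$ for the curve $f_\mu$. So (iv) confirms the value $\mu=\sqrt{Td/n}$ of [1] as a statement about averages. It also shows that, without noise, no optimizer satisfying our assumptions does better.

**Remark 4.2 (Auditing from one run).** By (i), the false and true positive rates at threshold $\lambda$, given the transcript, are $\mathcal D(\hat\rho_T>\lambda)$ and $\hat\rho_T[\mathbf 1\{\hat\rho_T>\lambda\}]+o_{\mathbb P}(1)$. Both are determined by $\mathcal D$ and a single run.

### 4.3 Why Per-Step Accounting Fails

**Proposition 4.2 (Two counterexamples).**

*(a) For all $\gamma>0$ and $\mu<\infty$, there is a two-step run satisfying both assumptions in which each step alone is asymptotically $\sqrt\gamma$-GMIP, but the pair is not asymptotically $\mu$-GMIP.*

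*(b) There is a noiseless two-step run with $d=1$, satisfying Assumption 1, in which each step alone gives vanishing advantage, but the pair allows true positive rate $1$ at false positive rate at most $1/n$.*

Part (a) refutes the rule $\mu=\sqrt T\mu_{\rm step}$ that [1] states for steps without subsampling. Part (b) shows that Assumption 2 cannot be dropped. These and all remaining results are proved in Appendix C.

## 5 Applying the Theorem to SGD

### 5.1 When the Assumptions Hold

Below, $c$ and $C$ are arbitrary positive constants independent of $n$. All conditions are required for every history.

**Proposition 5.1 (Sufficient conditions).**

*(a) **Arbitrary data, little noise.** If each $g_t-\mathcal D[g_t]$ is $\lambda^2$-subgaussian and $\tau\ge c\lambda/\sqrt n>0$, both assumptions hold.*

*(b) **Smooth gradients, no noise.** Assumption 2 holds if $\tau=0$, $d\le Cn$, and for some fixed $B$ and every $t$, the sum of $B$ independent copies of the whitened $g_{\le t}$ has a density $e^{-U}$ with $\nabla^2U\preceq CI$.*

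*(c) **Linear layer on smoothed features.** Let $z=z^\circ+s_0\chi$, where $s_0>0$ is fixed and $\chi$ is a standard Gaussian independent of the rest of the record. Let $g_{\le T}(x)=r(x)\otimes z$, with $r(x)\in\mathbb R^\ell$ and $\ell$ fixed. Suppose $r$ depends on $\chi$ only through a projection of rank at most $\ell$, and*
$$d\le Cn,\qquad \mathbb Ezz^\top\preceq CI,\qquad|r|\le C,\qquad\mathcal D(|\langle v,r\rangle|\le\epsilon)\le C\epsilon^c\quad(|v|=1,\ \epsilon>0).$$
*Then Assumption 2 holds whenever $\tau\ge e^{-o(n)}$.*

In (a), the noise may be an arbitrarily small fraction of the sampling error. The DP parameter grows like $1/c$, while the bound in (iv) does not depend on $c$. In (c), the noise may be as small as $e^{-\sqrt n}$.

**Corollary 5.2 (Logistic regression).** *Let $(z^\circ,y)\in\mathbb R^d\times\{0,1\}$ have any law for which the variables $\langle v,z^\circ\rangle$, $|v|=1$, have uniformly subgaussian tails. Train logistic regression on $z=z^\circ+s_0\chi$, with $d/n\to\gamma\in(0,\infty)$ and $e^{-o(n)}\le\tau=o(n^{-1/2})$. If the Gram matrix of the iterates always has eigenvalues in $[c,C]$, then Theorem 4.1 applies and $I(x_1;\mathcal F_T)\to T\gamma/2$.*

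*Plain gradient descent from a unit vector, with any fixed step size, coincides with such a run with probability tending to one.*

### 5.2 Small Steps and Minibatches

With noise, slowly changing gradients do compose more favorably.

**Corollary 5.3 (Checkpoint accounting).** *Let both assumptions hold with $\tau>0$. Split the steps into $J$ intervals, and suppose $|g_t-g_{t'}|\le\Delta_t$, where $t'$ is the first step of the interval containing $t$. Then*
$$2I(x_1;\mathcal F_T)\le\frac{Jd}n+\sum_{t=1}^T\frac{\Delta_t^2}{n^2\tau^2}+o(1).$$

Each checkpoint costs $d/n$. A DP-like cost is paid only for the drift between checkpoints.

**Corollary 5.4 (Multi-epoch SGD).** *Split a dataset once into any number of batches of size $n$, and run $T$ epochs. Suppose the assumptions hold uniformly for the $T$ gradients of each batch. Then Theorem 4.1 applies to every batch. Averaging the scores $\hat\rho_T$ over batches gives an asymptotically optimal attack on a uniformly chosen training record.*

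Thus $T$ counts epochs, and the number of SGD steps is unrestricted.

## 6 Conclusion and Future Work

We determined the MI trade-off of adaptive gradient methods on reused data, down to zero noise. It is governed by the susceptibility of the entire trajectory, measured with the members' covariance.

The results are asymptotic and their errors are additive, so they do not address false positive rates that vanish with $n$. Algorithm 1 integrates against $\mathcal D$, and we have not bounded the number of reference samples needed to approximate it. Open cases include a growing number of epochs, reshuffling of small batches, and the heavier tails of wide layers. For an attacker who sees only the final model, our privacy bounds remain valid but need not be tight.

## Appendix A: Auxiliary Results

Constants $c,C$ may change from line to line. They depend only on $T$ and the constants in the hypotheses. We write $h$ for differential entropy, $h_k=\frac k2\log(2\pi e)$, $\gamma_k=\mathcal N(0,I_k)$, and $\mathcal W_2$ for the Wasserstein distance. An unsubscripted $G$ is an independent standard Gaussian. We use four standard facts.

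**(F1) Change of measure.** We have $\pi[X]\le\mathrm{KL}(\pi\|\nu)+\log\nu[e^X]$. Applying this to multiples of $X$ gives two consequences.

- If $\Psi$ is $C$-subgaussian under $\nu$, then $|\pi[\Psi]|^2\le2C\,\mathrm{KL}(\pi\|\nu)$.
- If $\nu[e^{|X|/C}]\le2$, then $\int|X|\,|d\pi-d\nu|\le C'(\sqrt{\mathrm{KL}}+\mathrm{KL})$. This covers $X=|\Psi|^2/n$ for subgaussian $\Psi$ of dimension $O(n)$.

**(F2) Maximum entropy.** For $X\in\mathbb R^k$, we have $h(X)=h_k+\frac12(\mathbb E|X|^2-k)-\mathrm{KL}(X\|\gamma_k)$.

**(F3) Transport.** We have $\mathcal W_2^2(X,\gamma_k)\le2\,\mathrm{KL}(X\|\gamma_k)$ [16]. Conversely, joint convexity of KL gives
$$\mathrm{KL}\big(X+\epsilon G\,\|\,\mathcal N(0,(1+\epsilon^2)I)\big)\le\mathcal W_2^2(X,\gamma_k)/(2\epsilon^2).$$

**(F4) Entropy power inequality** [17]. For independent $X_1,\dots,X_J$, we have $h(J^{-1/2}\sum_jX_j)\ge J^{-1}\sum_jh(X_j)$.

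**Lemma A.1 (A weak CLT in proportional dimension).** *Let $X_1,\dots,X_m$ be i.i.d., isotropic and $C$-subgaussian in $\mathbb R^k$, with $k\le Cm$. Then $\mathcal W_2^2(m^{-1/2}\sum_iX_i,\gamma_k)=o(m)$, uniformly over such laws.*

*Proof.* Fix $s>0$. Put $Y_j=m^{-1/2}\sum_{i\le j}X_i+sG$ and $v_j=j/m+s^2$. Then $h(Y_j)-h(Y_{j-1})=I(X_j;Y_j)$. Consider the score
$$\ell(x,y)=\frac{\langle x,y\rangle}{v_j\sqrt m}-\frac{|x|^2}{2v_jm}.$$
The variable $\ell(X_j,Y_j)$ has mean $k/(2v_jm)$ and second moment at most $C_s$.

For fixed $x\ne0$, the Berry–Esseen theorem puts $\langle x,Y_j\rangle/(|x|\sqrt{v_j})$ within Kolmogorov distance $C_s/\sqrt m$ of $\gamma_1$. For an exact Gaussian, $e^\ell$ would have mean one. Hence $\mathbb Ee^{\ell(x,Y_j)\wedge R}\le1+C_se^R/\sqrt m$. Applying (F1) to $\ell\wedge R$, with the product of the marginals as reference, gives
$$I(X_j;Y_j)\ge\frac k{2v_jm}-\frac{C_s}R-\frac{C_se^R}{\sqrt m}.$$
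Take $R=\frac14\log m$ and sum over $j$. This yields $h(Y_m)\ge\frac k2\log(2\pi e(1+s^2))-o(m)$. By (F2) and (F3), $Y_m$ is within $\mathcal W_2$ distance $o(\sqrt m)$ of $\mathcal N(0,(1+s^2)I)$. Removing the blur costs at most $2s\sqrt k$, and $s$ is arbitrary. ∎

## Appendix B: Proof of Theorem 4.1

We first make the noise part of the records. Let $\omega_i=(x_i,\zeta_i)$ have law $\bar{\mathcal D}=\mathcal D\otimes\gamma_{Td}$, and set $\varphi_t(\omega)=g_t(x)+\sigma\zeta^{(t)}$, where $\zeta^{(t)}$ is the $t$-th block of $\zeta$. Then $\tilde m_t=n^{-1}\sum_i\varphi_t(\omega_i)$ has the required law. Given $\mathcal F_t$, the $\omega_i$ are exchangeable.

Define the reference measures
$$\nu_t=\hat\rho_t\mathcal D\otimes\mathcal N(\eta_t,I),\qquad\eta_0=0,\qquad\eta_t=\eta_{t-1}+\sigma M_t^\top\xi_t/\sqrt n,$$
so that $e_t=\sigma\eta_t$. At step $t$, with $L$ as in Algorithm 1, write
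$$\Psi=L^{-1}\big(\varphi_{\le t}-\nu_{t-1}[\varphi_{\le t}]\big)=(\Psi_<,\psi),\qquad\psi\in\mathbb R^d .$$
The function $\Psi$ is determined by $\mathcal F_{t-1}$, and is centered and isotropic under $\nu_{t-1}$. Its first part $\Psi_<$ is an invertible affine function of $\varphi_{\le t-1}$. The definitions give
$$V_t=\frac1{\sqrt n}\sum_{i=1}^n\psi(\omega_i),\qquad\nu_{t-1}[|a_t|^2]+\frac{\sigma^2\|M_t\|_{\rm HS}^2}n=\frac dn,\tag{1}$$
$$\log\frac{d\nu_t}{d\nu_{t-1}}=\frac{\langle\psi,\xi_t\rangle}{\sqrt n}-\frac{|a_t|^2}2-\log Z_t-\frac{\sigma^2|M_t^\top\xi_t|^2}{2n}.\tag{2}$$

We will prove by induction on $t$ that, uniformly in $m\le n/2$,
$$R_t(m):=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\omega_1,\dots,\omega_m\mid\mathcal F_t)\,\big\|\,\nu_t^{\otimes m}\big)\le C\frac{m^2}n+o(n).\tag{3}$$
The argument has the following steps.

1. Sums over small blocks have nearly Gaussian entropy.
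2. Sums over large blocks do too, even given their earlier releases.
3. Correlations between records do not inflate $V_t$, so $V_t$ is nearly Gaussian.
4. The information in the new release matches the gain of Algorithm 1, which closes the induction.
5. The likelihood ratio and the susceptibility take the forms in (ii).
6. The trade-off and the average leakage follow.

### B.1 Two Structural Lemmas

**Lemma B.1 (The reference measures are regular).** *For every history and all $j,t\le T$,*
$$\|d\nu_j/d\bar{\mathcal D}\|_{L^2}\le C,\qquad C^{-1}\Gamma_t(1)\preceq\Gamma_t(\hat\rho_j)\preceq C\,\Gamma_t(1).$$
*Consequently, $\Psi$ and $\sqrt n\,a_t$ are $C$-subgaussian under $\nu_{t-1}$, and $\mathcal D[a_ta_t^\top]\preceq(C/n)I$.*

*Proof.* By Cauchy–Schwarz, a change of measure with bounded $L^2$ density preserves subgaussian tails and moves the mean of a subgaussian vector by $O(1)$. So the consequences for $t$ follow from the displayed bounds for $j=t-1$. We prove those bounds by induction on $j$. The case $j=0$ is trivial.

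By (2), $d\nu_j/d\bar{\mathcal D}$ is proportional to $e^{X-Y}$, where $Y=\frac12\sum_{t\le j}|a_t|^2\ge0$ and $X$ is the sum of the linear terms, centered under $\bar{\mathcal D}$. Since $|\xi_t|\le C\sqrt n$, the induction hypothesis shows that $X$ is $C$-subgaussian and $\bar{\mathcal D}[Y]\le C$. The normalizing constant is at most $C$, and it is at least $e^{-C}$ by Jensen's inequality. Hence the density is bounded in $L^2$ and its logarithm is bounded in $L^1$.

The upper covariance bound follows from Cauchy–Schwarz. For the lower bound, let $S$ be a linear functional of $\varphi_{\le t}$ with unit variance under $\bar{\mathcal D}$. By the Paley–Zygmund inequality, two independent copies differ by at least $1$ with probability at least $c$. By Markov's inequality, the density exceeds a positive constant outside a set of probability $c/4$. Therefore $\operatorname{Var}_{\nu_j}(S)=\frac12\nu_j^{\otimes2}[(S-S')^2]$ is bounded below. ∎

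**Lemma B.2 (Blocks are conditionally independent).** *Partition the records into blocks. Given $\mathcal F_t$ and each block's sum of $\varphi_{\le t}$, the blocks are independent. The conditional law of a block depends only on $\mathcal F_t$ and its own sum.*

*Proof.* This holds for $t=0$. Given the information at time $t-1$, the function $\varphi_t$ is fixed and the blocks are independent. Passing to time $t$ reveals one function of each block separately, namely its sum of $\varphi_t$. These sums determine $\tilde m_t$. The conditional law therefore remains a product, and each factor is conditioned only on its own new sum. ∎

### B.2 The Induction

We have $R_0=0$. Assume (3) for $t-1$, and abbreviate $\mathcal F=\mathcal F_{t-1}$, $\nu=\nu_{t-1}$ and $k=td$.

Let $\pi_j$ be the law of $\omega_n$ given $\mathcal F$ and $\omega_1,\dots,\omega_j$, and put $\varepsilon_j=\mathbb E\,\mathrm{KL}(\pi_j\|\nu)$. The chain rule gives $R_{t-1}(m)=\sum_{j<m}\varepsilon_j$, and convexity shows that $\varepsilon_j$ is nondecreasing. Hence $\varepsilon_m\le R_{t-1}(2m)/m$. For every fixed small $\beta>0$, this yields
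$$\varepsilon_{\lceil\beta n\rceil}\le C\beta+o(1),\qquad\text{and therefore}\qquad\varepsilon_0=o(1).\tag{4}$$
By (F1),
$$\mathbb E|\psi(\omega_1)|^2=d+o(n),\qquad\mathbb E|a_t(x_1)|^2=\mathbb E\,\nu[|a_t|^2]+o(1).\tag{5}$$

**Step 1: Small blocks.** Let $m=\lceil\beta n\rceil$ and $W=m^{-1/2}\sum_{i\le m}\Psi(\omega_i)$. We show that
$$h(W\mid\mathcal F)\ge h_k-n\big(o_\beta(1)+o(1)\big),\tag{6}$$
where $o_\beta(1)\to0$ as $\beta\to0$.

*Comparison with a Gaussian.* For $i=1,\dots,m$ in turn, couple $\omega_i\sim\pi_{i-1}$ maximally with $\omega_i'\sim\nu$. Given $\mathcal F$, the $\omega_i'$ are i.i.d. The difference $D_i=\Psi(\omega_i)-\Psi(\omega_i')$ has conditional mean $\pi_{i-1}[\Psi]$. By (F1),
$$\mathbb E|D_i|^2\le Cn(\sqrt{\varepsilon_m}+\varepsilon_m),\qquad\mathbb E|\pi_{i-1}[\Psi]|^2\le C\varepsilon_m .$$
Splitting $\sum_iD_i$ into a martingale and its drift gives $\mathbb E|m^{-1/2}\sum_iD_i|^2\le Cn(\sqrt{\varepsilon_m}+\varepsilon_m)$. Applying Lemma A.1 to the $\Psi(\omega_i')$ and using (4), we get
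$$\mathbb E\,\mathcal W_2^2\big(\mathrm{Law}(W\mid\mathcal F),\gamma_k\big)\le n\big(C\sqrt\beta+o(1)\big).\tag{7}$$
By (F2) and (F3), for each fixed $\epsilon>0$,
$$h(W+\epsilon G\mid\mathcal F)\ge h_k-n\big(C_\epsilon\beta^{1/4}+o(1)\big).\tag{8}$$

*Removing the blur.* Form $W^\circ$ of Assumption 2 from the actual records $\omega_1,\dots,\omega_m$. Let $p$ and $p_s$ be the densities for the realized history, and put $\varrho=\log(p/p_s)(W^\circ)$.

By Lemma B.1, $\nu^{\otimes m}(E)\le C^m\bar{\mathcal D}^{\otimes m}(E)^{1/2}$ for every event $E$. Fix $\delta>0$, and take $s$ from Assumption 2 with $\Lambda=2\log C$. Then $\nu^{\otimes m}(\varrho>un)\le e^{-cum/2}$ for all $u\ge\delta$. Consequently $X=\frac{cm}4(\varrho/n-\delta)_+$ satisfies $\nu^{\otimes m}[e^X]\le2$, and (F1) gives
$$\mathbb E\varrho_+\le\delta n+\frac{4n}{cm}\big(R_{t-1}(m)+1\big)\le n\big(\delta+C\beta+o(1)\big).$$
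By (F1) and Lemma B.1, we also have
$$I(\omega_{\le m};\mathcal F)=R_{t-1}(m)+m\,\mathbb E\log\frac{d\nu}{d\bar{\mathcal D}}(\omega_1)\le Cm+o(n).$$
By data processing, this bounds $\mathbb E\,\mathrm{KL}(\mathrm{Law}(W^\circ\mid\mathcal F)\|p)$. Hence
$$h(W^\circ\mid\mathcal F)\ge-\mathbb E\log p_s(W^\circ)-n\big(\delta+C\beta+o(1)\big).$$
Entropy is at most cross-entropy, and $-\nabla^2\log p_s\preceq s^{-2}I$. So for $\epsilon'>0$,
$$h(W^\circ+\epsilon'G\mid\mathcal F)\le-\mathbb E\log p_s(W^\circ+\epsilon'G)\le-\mathbb E\log p_s(W^\circ)+\frac{k\epsilon'^2}{2s^2}.$$
By Lemma B.1, $W$ is the image of $W^\circ$ under an affine map with bounded inverse. An $\epsilon$-blur of $W$ therefore adds no more entropy than a $C\epsilon$-blur of $W^\circ$. We conclude that
$$h(W+\epsilon G\mid\mathcal F)-h(W\mid\mathcal F)\le n\big(\delta+C\epsilon^2/s^2+C\beta+o(1)\big).$$
Choose $\delta$, then $\epsilon$, then $\beta$ small. Together with (8), this proves (6).

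**Step 2: Large blocks.** For $A\subseteq[n]$, put
$$U_A=|A|^{-1/2}\sum_{i\in A}\Psi_<(\omega_i),\qquad V_A=|A|^{-1/2}\sum_{i\in A}\psi(\omega_i).$$
We claim that for each fixed $\beta_0>0$, uniformly over $|A|\ge\beta_0n$,
$$h(V_A\mid U_A,\mathcal F)\ge h_d-o(n).\tag{9}$$

First consider a block $B$ of size $m$. By (7) and (F2), $h(U_B\mid\mathcal F)\le h_{k-d}+n(o_\beta(1)+o(1))$. Subtracting this from (6) gives
$$h(V_B\mid U_B,\mathcal F)\ge h_d-n\big(o_\beta(1)+o(1)\big).$$
Now split $A$ into $J=\lfloor|A|/m\rfloor$ such blocks and a remainder. Condition on the records of the remainder and on every $U_B$, which can only lower the entropy in (9). By Lemma B.2, the $V_B$ become independent, each with its law given $(U_B,\mathcal F)$. By (F4),
$$h(V_A\mid U_A,\mathcal F)\ge h(V_B\mid U_B,\mathcal F)+\frac d2\log\frac{Jm}{|A|}.$$
Letting $n\to\infty$ and then $\beta\to0$ proves (9).

**Step 3: The new release is nearly Gaussian.** Let $\vartheta=\mathbb E\langle\psi(\omega_1),\psi(\omega_2)\rangle$. By (5),
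$$\mathbb E|V_A|^2=d+(|A|-1)\vartheta+o(n).\tag{10}$$
We show that $\vartheta\le o(1)$, and may assume $\vartheta>0$. Take $A=[m]$ with $m=\lceil\beta n\rceil$, and put $N=\mathbb E[V_A\mid U_A,\mathcal F]$. By (9) and (F2), $\mathbb E|V_A-N|^2\ge d-o(n)$. So (10) gives
$$\mathbb E|N|^2\le m\vartheta+o(n).$$
By Lemma B.2, $\omega_n$ is independent of $V_A$ given $(U_A,\mathcal F)$. Therefore
$$\sqrt m\,\vartheta=\mathbb E\langle\psi(\omega_n),V_A\rangle=\mathbb E\langle\psi(\omega_n),N\rangle=\mathbb E\langle\pi_m[\psi],N\rangle .$$
Cauchy–Schwarz, (F1) and (4) now give $\vartheta^2\le(C\beta+o(1))(\vartheta+o(1))$. Hence $\limsup\vartheta\le C\beta$ for every small $\beta$, which proves $\vartheta\le o(1)$.

Next take $A=[n]$. Then $U_A$ is $\mathcal F$-measurable and $V_A=V_t$. From (9), (10) and (F2),
$$h(V_t\mid\mathcal F)=h_d+o(n),\qquad\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V_t\mid\mathcal F)\,\|\,\gamma_d\big)=o(n).$$
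By (F3), we can construct $G_t$ from $\mathcal F_t$ and fresh randomness so that it is standard Gaussian given $\mathcal F$ and $\mathbb E|V_t-G_t|^2=o(n)$. It remains standard Gaussian when we also condition on $x'$ and $G_{<t}$. The projection in Algorithm 1 is a contraction, and $\operatorname{Var}|G_t|^2=2d=O(n)$. Thus
$$\mathbb P(|G_t|^2>n+d)\to0,\qquad\mathbb E|V_t-G_t|^2+\mathbb E|\xi_t-G_t|^2=o(n).\tag{11}$$

**Step 4: Closing the induction.** We first show that $Z_t\to1$. Put $Z(\xi)=\nu[\exp(\langle a_t,\xi\rangle-\frac12|a_t|^2)]$. Given $\mathcal F$, the variable $Z(G_t)$ has mean $1$ and second moment $\nu^{\otimes2}[e^{\langle a_t,a_t'\rangle}]$, where the prime denotes an independent copy. For $\lambda\in\{1,2\}$, Lemma B.1 and Jensen's inequality give
$$1\le\nu^{\otimes2}\big[e^{\lambda\langle a_t,a_t'\rangle}\big]\le\nu\big[e^{C|a_t|^2/n}\big]=1+O(1/n).\tag{12}$$
Hence $Z(G_t)\to1$ in probability.

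On the ball of radius $\sqrt{n+d}$, Jensen's inequality and subgaussianity bound $|\log Z|$ by $C$. There, $\nabla\log Z$ is the mean of $a_t$ under a measure with bounded $L^2(\nu)$ density, so $|\nabla\log Z|\le C/\sqrt n$. By (11),
$$\mathbb E|\log Z_t|\to0.\tag{13}$$

By exchangeability and (11),
$$\frac{\mathbb E\langle\psi(\omega_1),\xi_t\rangle}{\sqrt n}=\frac{\mathbb E\langle V_t,\xi_t\rangle}n=\frac dn+o(1).$$
Since $\|\sigma M_t\|_{\rm op}\le1$, (11) also gives $\sigma^2\mathbb E|M_t^\top\xi_t|^2=\sigma^2\mathbb E\|M_t\|_{\rm HS}^2+o(n)$. Substituting these into (2) and using (1), (5) and (13),
$$\mathbb E\log\frac{d\nu_t}{d\nu_{t-1}}(\omega_1)=\frac d{2n}+o(1).\tag{14}$$

Now let $m\le n/2$ be arbitrary, and let $A=[n]\setminus[m]$. By Lemma B.2,
$$h(V_t\mid\mathcal F,\omega_{\le m})=h(V_A\mid U_A,\mathcal F)+\frac d2\log\Big(1-\frac mn\Big).$$
Given $\mathcal F$, the vectors $V_t$ and $\tilde m_t$ determine each other. Using (9), Step 3 and (14),
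$$\begin{aligned}R_t(m)-R_{t-1}(m)&=I(\omega_{\le m};V_t\mid\mathcal F)-m\,\mathbb E\log\frac{d\nu_t}{d\nu_{t-1}}(\omega_1)\\&\le\frac d2\Big(-\log\Big(1-\frac mn\Big)-\frac mn\Big)+o(n)\ \le\ C\frac{m^2}n+o(n).\end{aligned}$$
This proves (3) for $t$.

As in (4), it follows that $R_t(1)=o(1)$ for every $t\le T$. Discarding the noise coordinates gives $\mathbb E\,\mathrm{KL}(\rho\|\hat\rho_T)\to0$. By Pinsker's inequality, replacing $\rho$ by $\hat\rho_T$ changes the power of every test by $o(1)$. This proves **(i)**.

### B.3 Consequences

**Step 5: The likelihood ratio and the susceptibility.** Let $L^*$ be the exponential in (ii). It has mean one. The record $x'$ is independent of the run, so Lemma B.1 and (11) give $\mathbb E\langle a_t(x'),\xi_t-G_t\rangle^2\to0$. With (13), this shows that $L^*/\hat\rho_T(x')\to1$ in probability. Since $\hat\rho_T(x')$ has mean one and is bounded in $L^2$,
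$$\mathbb E|\hat\rho_T(x')-L^*|=2\,\mathbb E(\hat\rho_T(x')-L^*)_+\to0 .$$
Together with (i), this proves the first half of (ii).

For the second half, define
$$K_t(x;q)=(g_{\le t}(x)-q[g_{\le t}])^\top\Gamma_t(q)^{-1}(g_{\le t}(x)-q[g_{\le t}]),\qquad K_0=0 .$$
The Cholesky construction gives $n|a_t(x)|^2=K_t(x;\hat\rho_{t-1})-K_{t-1}(x;\hat\rho_{t-1})$. Hence
$$n\sum_t|a_t(x)|^2-K(x)=\sum_t\big(K_t(x;\hat\rho_{t-1})-K_t(x;\hat\rho_t)\big).\tag{15}$$

Fix $t$, and work in the coordinates $g^\circ=\Gamma_t(1)^{-1/2}(g_{\le t}-\mathcal D[g_{\le t}])$. Put
$$S(\xi)=\hat\rho_{t-1}\big[g^\circ g^{\circ\top}\exp(\langle a_t,\xi\rangle-\tfrac12|a_t|^2)\big].$$
By Cauchy–Schwarz and (12),
$$\mathbb E\big\|S(G_t)-\hat\rho_{t-1}[g^\circ g^{\circ\top}]\big\|_{\rm HS}^2=\mathbb E\,\hat\rho_{t-1}^{\otimes2}\big[\langle g^\circ,g^{\circ\prime}\rangle^2(e^{\langle a_t,a_t'\rangle}-1)\big]=o(n).$$
On the ball, Hölder's inequality shows that $S$ is $C/\sqrt n$-Lipschitz in operator norm, hence $C$-Lipschitz in Hilbert–Schmidt norm. Moreover, $S(\xi_t)=Z_t\,\hat\rho_t[g^\circ g^{\circ\top}]$, and the means of $g^\circ$ under $\hat\rho_{t-1}$ and $\hat\rho_t$ are $O(1)$. By (11) and (13), the whitened versions of $\Gamma_t(\hat\rho_{t-1})$ and $\Gamma_t(\hat\rho_t)$ therefore differ by $o_{\mathbb P}(\sqrt n)$ in Hilbert–Schmidt norm.

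Both matrices have eigenvalues in $[C^{-1},C]$, so the difference $\Delta$ of their inverses has expected trace norm $o(n)$. The absolute value of the $t$-th term of (15) has $\hat\rho_T$-mean at most $C\|\Delta\|_1+C\sqrt n$. By (F1) and (i), the resulting $o(n)$ bound transfers from $x\sim\hat\rho_T$ to $x_1$. This completes **(ii)**.

**Step 6: The trade-off and the information.** By (ii), $f$ is uniformly within $o(1)$ of the trade-off function $f^*$ between $\mathbb P$ and $\mathbb P^*=L^*\mathbb P$.

Under $\mathbb P^*$, the $t$-th increment of $\log L^*$ is conditionally $\mathcal N(|a_t|^2/2,|a_t|^2)$, with predictable variance. Filling in Brownian bridges, we can write $\log L^*=B_Q+Q/2$, where $B$ is a Brownian motion and $Q=\sum_t|a_t(x')|^2$ is a stopping time. For $\lambda\ge0$, the process
$$X_v=(1-\lambda e^{-B_v-v/2})_+$$
is a submartingale with values in $[0,1]$. Optional stopping gives $\mathbb E^*X_{Q\wedge\mu^2}\le\mathbb E^*X_{\mu^2}\le\mathbb E^*X_{Q\vee\mu^2}$. Hence
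$$-\mathbb P^*(Q<\mu^2)\le\mathbb E^*X_Q-\mathbb E^*X_{\mu^2}\le\mathbb P^*(Q>\mu^2).$$
By Neyman–Pearson duality, $1-f^*(\alpha)=\inf_{\lambda\ge0}(\lambda\alpha+\mathbb E^*X_Q)$. The same formula with $X_{\mu^2}$ gives $1-f_\mu(\alpha)$. By (ii), the law of $(x',\mathcal F_T)$ under $\mathbb P^*$ is within total variation $o(1)$ of the law of $(x_1,\mathcal F_T)$, and $Q-K/n\to0$ in probability. This proves **(iii)**.

Finally, $\log(d\nu_t/d\nu_{t-1})$ is the sum of $\log(\hat\rho_t/\hat\rho_{t-1})(x)$ and a term depending only on $\zeta$. Under $\nu_t$, that term is Gaussian with bounded variance and mean $\sigma^2|M_t^\top\xi_t|^2/(2n)$. By (F1) and $R_t(1)=o(1)$, its true expectation is the same up to $o(1)$. Subtracting it from (14) and using (1) and (5),
$$\mathbb E\log\frac{\hat\rho_t}{\hat\rho_{t-1}}(x_1)=\frac12\mathbb E|a_t(x_1)|^2+o(1).$$
Summing over $t$ and applying (i), (ii) and (F1),
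$$I(x_1;\mathcal F_T)=\mathbb E\,\mathrm{KL}(\rho\|\hat\rho_T)+\mathbb E\log\hat\rho_T(x_1)=\frac{\mathbb E\,\hat\rho_T[K]}{2n}+o(1).$$
Since $\hat\rho_T[K]=\operatorname{tr}[\hat\Sigma(\hat\Sigma+\sigma^2I)^{-1}]$, this proves **(iv)**. ∎

## Appendix C: Remaining Proofs

### C.1 Proof of Proposition 4.2

**(a)** Let $d/n\to\gamma$ and $x=(z,b)$. Here $z$ is uniform on $\{\pm1\}^d$, and $b$ is an independent sign equal to $-1$ with small fixed probability $q$. Take $g_1=z$, $g_2=bz$ and $\sigma^2=q$. These gradients arise from a loss equal to $\langle\theta,z\rangle$ near the initial point $0$ and to $b\langle\theta,z\rangle$ away from it.

Proposition 5.1(a) applies. For either step alone, $|a_1|^2\equiv d/(n(1+q))$, so that step is asymptotically $\sqrt\gamma$-GMIP.

Flag a candidate if $b=-1$ and $n\langle z,\tilde m_1-\tilde m_2\rangle\ge2d$. For a member with $b=-1$, this statistic is symmetric about $2d$, so the true positive rate is $q/2$. For a fresh record, it is asymptotically centered normal with variance $6qnd$. The false positive rate therefore tends to $q\,\Phi(-\sqrt{2\gamma/(3q)})$.

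GMIP requires $\Phi^{-1}(\mathrm{TPR})-\Phi^{-1}(\mathrm{FPR})\le\mu$. Here the left side is asymptotically at least $\sqrt{2\gamma/(3q)}-\sqrt{2\log(2/q)}$, which diverges as $q\to0$.

**(b)** Let $z$ be uniform on $[-1,1]$. Let $u$ be independent and uniform on $n^2$ rationally independent numbers in $[-1,1]$, chosen to have variance at least $1/10$. Take $x=(z,u)$, $g_1=z$ and $g_2=z+u$. These are bounded with well-conditioned covariance, so Assumption 1 holds.

A bounded shift changes the law of $\sum_{i\ge2}z_i$ by $o(1)$ in total variation. Each step alone therefore gives vanishing advantage. Together, the steps reveal $\sum_iu_i$, and hence the multiset $\{u_i\}$. A fresh record's value lies in that multiset with probability at most $1/n$. ∎

### C.2 Proof of Proposition 5.1

We begin with a bound for Gaussian mixtures. Suppose that, given some side information, $W^\circ$ is Gaussian with covariance $H$. Put $Y=\frac12\log\det(I+s^2H^{-1})$. Blurring lowers this Gaussian density pointwise by a factor of at most $e^Y$. Hence $(p_s/p)(W^\circ)\ge\mathbb E[e^{-Y}\mid W^\circ]$. Where the left side is below $e^{-un}$, we have $\mathbb P(Y\le un-1\mid W^\circ)\le1/e$. Therefore
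$$\mathbb P\big(p(W^\circ)>e^{un}p_s(W^\circ)\big)\le2\,\mathbb P(Y>un-1).\tag{16}$$

**(a)** As throughout, $d=O(n)$. By Hölder's inequality, the centered $g_{\le t}$ is $T\lambda^2$-subgaussian. Since $\sigma\ge c\lambda$, Assumption 1 follows. Given the $x_i$, we have $H=\sigma^2\Gamma_t(1)^{-1}\succeq c'I$, so $Y\le Cns^2$. For small $s$ and large $n$, the right side of (16) vanishes for all $u\ge\delta$.

**(b)** Form $J=\lfloor m/B\rfloor$ groups of $B$ records, with whitened sums $X_j$. Shifting each $X_j$ by $s\sqrt m\,G/J$ shifts $W^\circ$ by $sG$. Hence
$$\frac{p_s}p(W^\circ)=\mathbb E\Big[\exp\sum_j\big(U(X_j)-U(X_j+s\sqrt m\,G/J)\big)\,\Big|\,W^\circ\Big]\ge e^{-Cns^2},$$
by Jensen's inequality in $G$ and the Hessian bound. It suffices to choose $s$ with $Cs^2<\delta$.

**(c)** Condition on everything except the added noise and the parts of the $\chi_i$ that $r$ ignores. The unwhitened sum is then Gaussian with covariance $s_0^2\hat R\otimes\Pi+\sigma^2I$. Here $\Pi$ is a projection of corank at most $\ell$, and $\hat R=m^{-1}\sum_ir(x_i)r(x_i)^\top$, restricted to the first $t$ steps.

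Put $\lambda=\min(1,\lambda_{\min}(\hat R))$. Since $\Gamma_t(1)\preceq(C+\sigma^2)I$,
$$Y\le Cn\log(1+Cs^2/\lambda)+o(n).$$
The $o(n)$ term covers the at most $\ell^2$ directions that contain only the added noise. For large $n$ and $u\ge\delta$, the event $Y>un-1$ therefore forces $\lambda\le C_\delta s^2e^{-cu}$, with $c$ independent of $\delta$.

If $\lambda\le\epsilon<1$, then some $v$ in a $\sqrt\epsilon$-net of the sphere satisfies $|\langle v,r(x_i)\rangle|\le C\sqrt\epsilon$ for at least half of the indices. For large $m$, this has probability at most
$$(3/\sqrt\epsilon)^\ell\,2^m(C\epsilon^{c/2})^{m/2}\le(C\epsilon)^{c'm}.$$
So (16) is at most $2(C_\delta s^2)^{c'm}e^{-cc'um}$. Taking $s$ small proves Assumption 2. ∎

### C.3 Proof of Corollary 5.2

Let $S$ be the logistic function, $u_t=\langle\theta_t,z\rangle$ and $r_t=S(u_t)-y$. Then $g_t=r_tz$.

*Assumption 2.* Let $|v|=1$, and choose $t$ with $|v_t|\ge T^{-1/2}$. Given $(z^\circ,y)$ and the other $u_j$, the variable $u_t$ is Gaussian with variance at least $c$. On $|u_t|\le R$, the event $|\langle v,r\rangle|\le\epsilon$ confines $u_t$ to an interval of length $C\epsilon e^R$. Taking $R=\frac12\log(1/\epsilon)$ and using the subgaussian tail of $u_t$ bounds the probability by $C\sqrt\epsilon$. So Proposition 5.1(c) applies.

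*Assumption 1.* Let $X=\sum_tr_t\langle v_t,z\rangle$. Its subgaussian norm is at most $C|v|$, so it suffices to show that $\operatorname{Var}X\ge c|v|^2$. Split each $v_t$ into parts parallel and orthogonal to the span of the iterates. The orthogonal part of $\chi$ gives $\operatorname{Var}X\ge c|v^\perp|^2$, because $\mathbb Err^\top\succeq cI$.

The parallel part of $X$ is $\sum_{t,j}c_{tj}(S(u_t)-y)u_j$, with coefficients of norm comparable to $|v^\parallel|$. For either label, this function is constant on the unit ball only if all coefficients vanish. Indeed, its mixed derivatives are $c_{tj}S'(u_t)+c_{jt}S'(u_j)$, which forces the off-diagonal coefficients to vanish. The diagonal ones then vanish too.

For at least one label, the joint density of $(u,y)$ is bounded below on the unit ball. By compactness, the parallel part has variance at least $c|v^\parallel|^2$. Hence
$$\sqrt{\operatorname{Var}X}\ge\max\big(c|v^\perp|,\ c|v^\parallel|-C|v^\perp|\big)\ge c'|v| .$$
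By Lemma B.1, $\hat\Sigma+\sigma^2I\succeq cI$. Since $\sigma\to0$, the trace in (iv) equals $Td-o(n)$.

*Plain gradient descent.* Suppose the first $t$ iterates are well conditioned, and apply Appendix B to the first $t$ steps. By exchangeability, $\tilde m_t$ is the conditional mean of $\varphi_t(\omega_1)$ given $\mathcal F_t$. By (F1) and Lemma B.1, $|\tilde m_t|\le C$ with probability tending to one.

By (11), $\tilde m_t$ equals an $\mathcal F_{t-1}$-measurable vector plus $L_{tt}G_t/\sqrt n+o_{\mathbb P}(1)$. Here $L_{tt}$ is the last diagonal block of $L$, whose singular values lie in $[c,C]$. As $d/n\to\gamma>0$, the distance from $\tilde m_t$ to the span of $\theta_1,\dots,\theta_t$ is at least $c$ with probability tending to one.

On these events, $\theta_1,\dots,\theta_{t+1}$ are well conditioned, with new constants. Otherwise, replace $\theta_{t+1}$ by a unit vector orthogonal to its predecessors. Induction on $t$ completes the proof. ∎

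### C.4 Proofs of Corollaries 5.3 and 5.4

For Corollary 5.3, let $\Pi$ project onto the trajectories that are constant on each interval. Its rank is $Jd$. The matrix $\hat\Sigma(\hat\Sigma+\sigma^2I)^{-1}$ is bounded by both $I$ and $\hat\Sigma/\sigma^2$. Its trace is therefore at most
$$Jd+\sigma^{-2}\hat\rho_T\big[|(I-\Pi)g|^2\big]\le Jd+\sigma^{-2}\sum_t\Delta_t^2 .$$
The claim follows from Theorem 4.1(iv).

For Corollary 5.4, fix a batch and treat the other batches and their noise as part of the seed. This gives a run of the form in Section 3.1. As in Lemma B.2, the batches are independent given the full transcript, so revealing the others does not change this batch's likelihood ratio. The score $\hat\rho_T$ depends only on the transcript. Finally, the likelihood ratio for a uniformly chosen training record is the average of the likelihood ratios of the batches. By Theorem 4.1(i), it is within $o(1)$ in $L^1$ of the averaged score. ∎
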